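# Cluster Recovery via Cross-Predictability: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 4.3 of Hong, Gu and Whitehouse asserts that a regularized Dantzig selector has the cluster recovery property for a block diagonal Gaussian vector autoregression, over an explicit range of the parameter $\lambda$. We show that this is false: for some models with unit variances, recovery fails with high probability at every $\lambda$ in the range. We then prove the theorem after two changes. The variances are assumed to be at most one, and the loss is truncated from below at the theorem's noise level $\rho$. Neither change suffices alone. The separation condition and the range of $\lambda$ are unchanged, and the success probability for $d$ series improves from $1-6/d$ to $1-1/d$. The proof compares objective values directly and uses no duality.

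## 1 Introduction

Hong, Gu and Whitehouse [4] cluster time series by regressing each series on the past of all of them. Their Theorem 4.3 claims that every fitted coefficient vector is nonzero and supported in the correct cluster. Their argument adapts the dual certificates and inradius estimates of Soltanolkotabi and Candès [7]. The two-sided range of $\lambda$ parallels the result of Wang and Xu [8] on noisy subspace clustering.

**The theorem cannot be proved as published, because it is false.** We establish the following instead.

1. Both of its conclusions, correct support and nontriviality, have counterexamples (Proposition 2.2).
2. If the variances are at most one and the loss is truncated from below, both conclusions hold under the original separation condition and over the whole original range (Theorem 2.3).
3. Under the same variance bound and separation condition, the unmodified estimator is nonzero over that range, and its mass outside the cluster obeys an explicit bound. It has correct support if $\lambda$ satisfies a different condition (Corollary 2.4).

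Up to an additive constant, the truncated loss penalizes violations of the constraint in the Dantzig selector of Candès and Tao [1], which Han, Lu and Liu [3] applied to autoregressions. A related floor on the noise level appears in [6]. Our support argument deletes the coefficients outside the cluster, in the spirit of the argument of Elhamifar and Vidal [2] for independent subspaces. For nontriviality we keep the comparison with the population solution from [4] and repair the bound on its norm. The only result we use without proof, beyond textbook facts, is a chi-square tail bound [5].

## 2 Main Results

### 2.1 Preliminaries

Consider a stationary process in $\mathbb R^d$,

$$X_{t+1}=AX_t+Z_t,\qquad \alpha:=\|A\|_2<1,$$

where the $Z_t\sim N(0,\Psi)$ are i.i.d. and $Z_t$ is independent of $(X_s)_{s\le t}$. The matrix $A$ is block diagonal with respect to the clusters $S_1,\dots,S_k$. Let $\Sigma=\mathbb E X_tX_t^\top$ have positive diagonal, and let $\Sigma_1=\mathbb EX_tX_{t+1}^\top=\Sigma A^\top$. Write $a_i=A^\top e_i$, so that $\gamma_i=\Sigma a_i$ is column $i$ of $\Sigma_1$. The largest absolute entry of a matrix is denoted by $\|\cdot\|_{\max}$.

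Given $T\ge2$ observations, set $n=T-1$ and

$$\hat\Sigma=\frac1n\sum_{t=1}^nX_tX_t^\top,\qquad \hat\gamma_i=\frac1n\sum_{t=1}^nX_tX_{t+1,i}.$$

For series $i$, a parameter $\lambda>0$ and a floor $\tau\ge0$, we minimize

$$F_{i,\tau}(\beta)=\lambda\max\{\|\hat\Sigma\beta-\hat\gamma_i\|_\infty,\ \tau\}+\|\beta\|_1. \tag{2.1}$$

This is a linear program, and a minimizer always exists. The estimator of [4] is the case $\tau=0$.

**Definition 2.1 (Cluster Recovery Property [4]).** *The cluster recovery property (CRP) holds for series $i$ if every minimizer of (2.1) is nonzero and supported in the cluster of $i$. The support requirement alone is called the self-reconstruction property (SRP).*

For $M\in\mathbb R^{m\times m}$, let $\mathcal P(M)$ be the convex hull of the columns of $M$ and their negatives. Its inradius $r(\mathcal P(M))$ is the radius of the largest Euclidean ball of $\mathbb R^m$ that it contains. Define

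$$r_0^l=r(\mathcal P(\Sigma_{S_l,S_l})),\qquad r_1^l=r(\mathcal P((\Sigma_1)_{S_l,S_l})),\qquad r=\min_l r_0^lr_1^l,$$

$$\rho=\frac{16\|\Sigma\|_2\max_j\Sigma_{jj}}{(1-\alpha)\min_j\Sigma_{jj}}\sqrt{\frac{6\log d+4}{T}}.$$

For $i\in S_l$, let $g_i=\|(\gamma_i)_{S_l}\|_\infty$ and $\mu_i=\|\Sigma_{S_l^c,S_l}\|_{\max}$. The separation condition and the range of $\lambda$ are

$$r(g_i-2\rho)>\mu_i+2\rho, \tag{2.2}$$

$$\frac1{r(g_i-2\rho)-\rho}<\lambda<\frac1{\mu_i+\rho}. \tag{2.3}$$

These are (A.22) and (A.21) in the appendix of [4], with the implicit requirement $g_i>2\rho$ built in. Theorem 4.3, in the form derived there, claims that under (2.2) the CRP holds for $\tau=0$ throughout (2.3), with probability at least $1-6/d$.

### 2.2 Counterexamples

Take $k\ge2$ clusters of a common size $m\ge1$, with $d=km\ge8$. Let each block of $A$ be one half of a cyclic permutation matrix, and let $\Psi=\frac34cI$ with $c\ge1$. Then $\Sigma=cI$. Choose any $T$ for which

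$$\rho_*:=32\sqrt{\frac{6\log d+4}{T}}<\frac1{8m+4}. \tag{2.4}$$

This allows both $T\gg d$ and $d\gg T$.

**Proposition 2.2.** *In this model (2.2) holds for every $i$, and the range (2.3) is nonempty and independent of $i$. Each of the following holds with probability at least $1-1/d$.*

*(a) If $c=1$, then for every $\lambda$ in (2.3), no minimizer of $F_{1,0}$ is supported in the cluster of series $1$.*

*(b) If $c=4\sqrt m$, then $\lambda=1/(2c)$ lies in (2.3), and for this $\lambda$ zero is the unique minimizer of $F_{i,\tau}$ for all $i$ and all $\tau\ge0$.*

Since $1/d<1-6/d$, either part contradicts the published claim. Part (a) shows that bounding the variances does not repair it. Part (b) shows that adding a floor does not repair it either.

### 2.3 Recovery Guarantees

The two changes together do suffice.

**Theorem 2.3.** *In the model of §2.1, assume $\max_j\Sigma_{jj}\le1$ and take $\tau=\rho$. For every $i$ satisfying (2.2), the range (2.3) is nonempty. With probability at least $1-1/d$, the CRP holds simultaneously for all such $i$ and all $\lambda$ in their ranges.*

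The variance bound can be met by dividing all series by a common constant, which leaves $A$ unchanged. Conditions (2.2) and (2.3) then refer to the rescaled process.

The same proof gives guarantees for the unmodified estimator.

**Corollary 2.4.** *In the model of §2.1, assume $\max_j\Sigma_{jj}\le1$ and take $\tau=0$. With probability at least $1-1/d$, the following hold for all $l$ and all $i\in S_l$ satisfying (2.2).*

*(a) For every $\lambda$ in (2.3), every minimizer $\beta$ is nonzero and obeys*

$$\|\beta_{S_l^c}\|_1\le\frac{\lambda\rho}{1-\lambda(\mu_i+\rho)}.$$

*(b) The CRP holds for every $0<\lambda<1/(\mu_i+\rho)$ for which some $b\in\mathbb R^d$ satisfies*

$$\lambda\|\Sigma b-\gamma_i\|_\infty+\|b\|_1+\lambda\rho(1+\|b-a_i\|_1)<\min\Big\{\lambda(g_i-\rho-\rho\|a_i\|_1),\ \|a_i\|_1-\frac{\rho}{r-\rho}\Big\}. \tag{2.5}$$

To see that (2.5) can hold, let every block of $A$ be $\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and let $\Psi=I-AA^\top$, so that $\Sigma=I$. For $\lambda=3/2$ and $b=e_i/4$, the two sides of (2.5) tend to $5/8$ and $3/4$ as $\rho\to0$.

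## A Proof of Theorem 2.3

We must show that a minimizer has no mass outside its cluster and is not zero. In each case we exhibit a vector with a smaller objective value. There are three steps.

(1) We prove the *SRP* by showing that deleting the coefficients outside the cluster lowers the objective. This takes §A.1 to §A.3 and uses the upper bound of $\lambda$.

(2) We prove that a minimizer is *nonzero* by showing that the true coefficient vector does better than zero. This is §A.4, which uses the lower bound of $\lambda$.

(3) We check in §A.5 that the two bounds are compatible.

### A.1 The Primal Problem

We need one probabilistic lemma and one geometric lemma, proved in Sections D and E. Put

$$\xi_i=\hat\gamma_i-\hat\Sigma a_i=\frac1n\sum_{t=1}^nX_tZ_{t,i},\qquad \varepsilon=\frac{(1-\alpha)\rho}{2}.$$

**Lemma A.1.** *If $\rho\le\max_j\Sigma_{jj}$, then with probability at least $1-1/d$,*

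$$\|\hat\Sigma-\Sigma\|_{\max}\le\rho\quad\text{and}\quad\max_i\|\xi_i\|_\infty\le\varepsilon. \tag{A.1}$$

**Lemma A.2.** *If $\max_j\Sigma_{jj}\le1$, then $r\|w\|_1\le\alpha\|\Sigma_{S,S}w\|_\infty$ for every cluster $S$ and every $w\in\mathbb R^S$.*

Fix a series $i$ satisfying (2.2), call its cluster $S$, and drop the index $i$. By (2.2) and the Cauchy–Schwarz inequality, $2\rho<g\le\max_j\Sigma_{jj}\le1$, so Lemma A.1 applies. We work on the event (A.1), which depends on neither $i$ nor $\lambda$. Write

$$R(\beta)=\hat\Sigma\beta-\hat\gamma=\hat\Sigma(\beta-a)-\xi,\qquad \delta=\mu+\rho.$$

The entries of $\hat\Sigma_{S^c,S}$ and $\hat\Sigma_{S,S^c}$ are at most $\delta$ in absolute value. Since $a$ is supported in $S$, condition (2.2) and Lemma A.2 give, respectively,

$$\delta<r-\rho,\qquad r\|a\|_1\le\alpha g\le1. \tag{A.2}$$

### A.2 Construction of the Competitor

Split an arbitrary $\beta$ as $u+v$, with $u$ supported in $S$ and $v$ supported in $S^c$. Our competitor is $u$. We first show that its truncated loss is determined by the rows in $S$.

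Let $p=\|u-a\|_1$. Lemma A.2 and (A.1) yield

$$rp\le\alpha\|\Sigma_{S,S}(u-a)_S\|_\infty\le\alpha\|R(u)_S\|_\infty+\varepsilon+\rho p. \tag{A.3}$$

Using $\delta<r-\rho$ and $2\varepsilon=(1-\alpha)\rho$, we obtain

$$\|R(u)_{S^c}\|_\infty\le\delta p+\varepsilon\le\alpha\|R(u)_S\|_\infty+(1-\alpha)\rho\le\max\{\|R(u)_S\|_\infty,\rho\}. \tag{A.4}$$

### A.3 Upper Bound of λ

Deleting $v$ changes each residual in $S$ by at most $\delta\|v\|_1$, so

$$\|R(u)_S\|_\infty\le\|R(\beta)\|_\infty+\delta\|v\|_1. \tag{A.5}$$

By (A.4) and (A.5), passing from $\beta$ to $u$ raises $\max\{\|R(\cdot)\|_\infty,\rho\}$ by at most $\delta\|v\|_1$. It lowers the penalty by exactly $\|v\|_1$. Hence

$$F_\rho(\beta)-F_\rho(u)\ge(1-\lambda\delta)\|v\|_1. \tag{A.6}$$

The upper bound in (2.3) says that $\lambda\delta<1$. Every minimizer therefore has $v=0$, which is the SRP.

### A.4 Lower Bound of λ

We have $R(a)=-\xi$ and $\hat\gamma=\gamma+(\hat\Sigma-\Sigma)a+\xi$. Thus for $0\le\tau\le\rho$,

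$$F_\tau(a)\le\lambda\rho+\|a\|_1,\qquad F_\tau(0)\ge\lambda(g-\rho\|a\|_1-\rho). \tag{A.7}$$

Since $\|a\|_1\le1/r$ by (A.2), the lower bound in (2.3) gives

$$F_\tau(0)-F_\tau(a)\ge\frac{\lambda\,[\,r(g-2\rho)-\rho\,]-1}{r}>0.$$

So zero is not a minimizer.

### A.5 Existence of λ

Condition (2.2) reads $r(g-2\rho)-\rho>\mu+\rho$. Both sides are positive, and taking reciprocals shows that (2.3) is nonempty. Theorem 2.3 is proved. □

## B Proof of Corollary 2.4

*Proof.* We keep the event and notation of Section A. Inequalities (A.3) to (A.7) hold for every $\lambda>0$. Let $\beta=u+v$ minimize $F_0$.

For (a), §A.4 with $\tau=0$ shows that $\beta\ne0$. Since $F_0\le F_\rho\le F_0+\lambda\rho$, inequality (A.6) gives

$$(1-\lambda\delta)\|v\|_1\le F_0(\beta)+\lambda\rho-F_0(u)\le\lambda\rho.$$

For (b), the left side of (2.5) is at least $F_0(b)$ by (A.1), and hence at least $F_0(\beta)$. The first term of the minimum, together with (A.7), then excludes $\beta=0$.

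Suppose that $\|R(\beta)\|_\infty<\rho$. Then (A.3), (A.5) and (A.2) give

$$(r-\rho)p\le\alpha\rho+\delta\|v\|_1+\varepsilon\le\rho+(r-\rho)\|v\|_1.$$

It follows that

$$F_0(\beta)\ge\|u\|_1+\|v\|_1\ge\|a\|_1-p+\|v\|_1\ge\|a\|_1-\frac{\rho}{r-\rho},$$

contrary to (2.5). Therefore $\|R(\beta)\|_\infty\ge\rho$, and

$$F_\rho(\beta)=F_0(\beta)\le F_0(u)\le F_\rho(u).$$

Now (A.6) forces $v=0$. □

## C Proof of Proposition 2.2

The unit $\ell_1$ ball of $\mathbb R^m$ has inradius $1/\sqrt m$. In the model of §2.2 we therefore have

$$r=\frac{c^2}{2m},\qquad g_i=\frac c2,\qquad\mu_i=0,\qquad\rho=c\rho_*.$$

Condition (2.2) becomes $c^2(1-4\rho_*)>8m\rho_*$, which follows from (2.4). The range (2.3) is then nonempty as in §A.5. Since $\rho<c$, Lemma A.1 applies, and we work on the event (A.1).

### C.1 Failure of the SRP

Let $c=1$, $i=1$ and $S=\{1,\dots,m\}$. Every $\lambda$ in (2.3) exceeds $1/(rg_1)=4m$. We show that a vector supported in $S$ has few maximal residuals, and that it pays to shrink all of them.

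For a set $J$ of $m+2$ indices and signs $\sigma\in\{\pm1\}^J$, consider the square matrix

$$N_{J,\sigma}=\big[\,n\hat\Sigma_{J,S}\ \big|\ n(\hat\gamma_1)_J\ \big|\ \sigma\,\big].$$

Its determinant is a polynomial in the observations, and we claim that this polynomial is nonzero. Note that $n\ge m+1$ by (2.4). Let each series $q\in S$ equal one at time $q+1$ and zero at all other times. Row $j$ of $N_{J,\sigma}$ then becomes

$$(X_{2,j},\dots,X_{m+1,j},\,X_{1,j},\,\sigma_j).$$

The rows with $j\in J\cap S$ are $(e_j^\top,0,\sigma_j)$, and they are linearly independent. Each remaining row can be any vector with last coordinate $\sigma_j$. Such vectors span $\mathbb R^{m+2}$, so these rows can be chosen one at a time to preserve independence. This proves the claim. The observations have a joint density, so almost surely all of the finitely many matrices $N_{J,\sigma}$ are invertible.

Now let $\beta$ be supported in $S$. Put $z=\|R(\beta)\|_\infty$ and $K=\{j:|R(\beta)_j|=z\}$. If $|K|\ge m+2$, then $(\beta_S,-1,-nz)$ is a nonzero null vector of some $N_{J,\sigma}$. Hence $|K|\le m+1<d$, and in particular $z>0$.

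Define $h_j=-\operatorname{sgn}(R(\beta)_j)$ for $j\in K$ and $h_j=0$ otherwise. For $j\in K$, (A.1) and (2.4) give

$$\operatorname{sgn}(R(\beta)_j)\,(\hat\Sigma h)_j\le-1+(m+1)\rho\le-\tfrac34.$$

The residuals outside $K$ are strictly smaller than $z$ in absolute value. So for all sufficiently small $\theta>0$,

$$F_{1,0}(\beta+\theta h)-F_{1,0}(\beta)\le\theta\big(-\tfrac34\lambda+m+1\big)<0.$$

Thus $\beta$ is not a minimizer, which proves (a). □

The corresponding gap in [4] is at its equation (A.4), where a solution of the problem restricted to one cluster is padded with zeros. The dual certificate must be supported on the maximal residuals of the full problem. It is built from those of the restricted problem, and the residuals outside the cluster are never checked.

### C.2 Failure of Nontriviality

Let $c=4\sqrt m$. Since $\rho_*<1/12$,

$$r(g_i-2\rho)-\rho=c(4-17\rho_*)>2c>\rho.$$

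So $\lambda=1/(2c)$ lies in (2.3). Also $\|\hat\Sigma\|_{\max}\le c+\rho<2c$. For every $\beta\ne0$ and every $\tau\ge0$, we conclude that

$$F_{i,\tau}(\beta)-F_{i,\tau}(0)\ge(1-\lambda\|\hat\Sigma\|_{\max})\|\beta\|_1>0.$$

This proves (b). □

Here the gap in [4] is at its equation (A.16), which equates the circumradius of a convex body with that of its polar. These two quantities scale in opposite directions.

## D Proof of Lemma A.1

A covariance bound with this value of $\rho$ is due to Han, Lu and Liu [3]. We reprove it by the usual polarization argument. The bound on $\xi_i$ is a standard exponential martingale estimate, which gains the factor $1-\alpha$ needed in (A.4).

*Proof.* Let $s=\max_j\Sigma_{jj}$, $L=6\log d+4$ and $H=2\|\Sigma\|_2/(1-\alpha)$. The definition of $\rho$ and the inequalities $\rho\le s\le\|\Sigma\|_2$ give

$$\rho\ge8H\sqrt{L/T},\qquad\varepsilon\ge8s\sqrt{L/T},\qquad L\le T\le2n.$$

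Fix $w$ with $\|w\|_2\le1$. The covariance matrix of the Gaussian vector $(w^\top X_t)_{t=1}^n$ has entries $w^\top A^{|t-t'|}\Sigma w$. Its absolute row sums, and hence its eigenvalues $q_1,\dots,q_n$, are at most $H$. The variable $w^\top(\hat\Sigma-\Sigma)w$ has the law of $n^{-1}\sum_tq_t(G_t^2-1)$, where the $G_t$ are independent standard normal variables. By Lemma F.1 with $x=L/2$,

$$|w^\top(\hat\Sigma-\Sigma)w|\le2H\sqrt{L/T}+2HL/T\le\rho/2,$$

except with probability at most $2e^{-L/2}$.

Apply this to the $d^2$ vectors $e_j$ and $(e_j\pm e_{j'})/2$ with $j<j'$. Entry $(j,j')$ of a symmetric matrix is the difference of the values of its quadratic form at $(e_j+e_{j'})/2$ and $(e_j-e_{j'})/2$. So $\|\hat\Sigma-\Sigma\|_{\max}\le\rho$, except with probability at most $2d^2e^{-L/2}$. When this bound holds, $\hat\Sigma_{jj}\le2s$ for all $j$.

Next, given the process up to time $t$, the variable $Z_{t,i}$ is centered Gaussian with variance $\Psi_{ii}\le\Sigma_{ii}\le s$. Successive conditioning gives, for every real $\theta$,

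$$\mathbb E\exp\Big(\theta n(\xi_i)_j-\tfrac12\theta^2sn\hat\Sigma_{jj}\Big)\le1.$$

Markov's inequality with $\theta=\pm\varepsilon/(2s^2)$ yields

$$\mathbb P\big(|(\xi_i)_j|>\varepsilon,\ \hat\Sigma_{jj}\le2s\big)\le2e^{-n\varepsilon^2/(4s^2)}\le2e^{-8L}.$$

Summing over $i$ and $j$, we find that (A.1) fails with probability at most

$$2d^2(e^{-L/2}+e^{-8L})\le\frac{4e^{-2}}{d}<\frac1d.\qquad\square$$

## E Proof of Lemma A.2

*Proof.* We may assume $r>0$. Let $S=S_l$ and $m=|S|$. By symmetry and convexity, $\mathcal P(M)$ contains the ball of radius $r(\mathcal P(M))$ centered at the origin. Maximizing $\langle x,\cdot\rangle$ over the two sets gives

$$r(\mathcal P(M))\|x\|_2\le\|M^\top x\|_\infty. \tag{E.1}$$

Taking $M=\Sigma_{S,S}$, we get $r_0^l\|w\|_1\le\sqrt m\,\|\Sigma_{S,S}w\|_\infty$. It therefore suffices to prove $r_1^l\le\alpha/\sqrt m$.

Let $B=((\Sigma_1)_{S,S})^\top=A_{S,S}\Sigma_{S,S}$. It is invertible by (E.1), since $r_1^l>0$. The arithmetic–geometric mean inequality gives

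$$|\det B|\le\alpha^m\big(\operatorname{tr}(\Sigma_{S,S})/m\big)^m\le\alpha^m.$$

Apply (E.1) with $M=B^\top$ and $x=B^{-1}\sigma$, square, and average over $\sigma\in\{\pm1\}^m$. This yields

$$(r_1^l)^{-2}\ge\|B^{-1}\|_F^2\ge m|\det B|^{-2/m}\ge m/\alpha^2,$$

where the middle step is the arithmetic–geometric mean inequality for the squared singular values of $B^{-1}$. □

## F Auxiliary Results

**Lemma F.1 ([5], Lemma 1).** *Let $G_1,\dots,G_n$ be independent standard normal variables, and let $q\in[0,\infty)^n$. For every $x>0$,*

$$\mathbb P\Big(\Big|\sum_{t=1}^nq_t(G_t^2-1)\Big|>2\|q\|_2\sqrt x+2\|q\|_\infty x\Big)\le2e^{-x}.$$
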